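# A Sharp Tail Threshold for Bayesian Cluster Enumeration Based on the $t$ Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Bayesian cluster enumeration scores a partition by a $t_\nu$ classification likelihood minus one of three penalties. Two are asymptotic, and the third uses the determinant of the observed Fisher information. The three are regarded as equivalent in large samples. We ask what they select when they are maximized over all partitions into at most $L$ clusters, with no constraint on the scatter matrices. Let $\nu>1$, and let the data be iid in $\mathbb R^r$ with tail index $\alpha\ge\nu$. We assume that the population optimum has $K<L$ clusters and bounds the data density up to an explicit factor. Then both asymptotic criteria overestimate $K$, while the Fisher information criterion is consistent if and only if $\alpha>\nu+r+r/(r+1)$. Below this threshold it selects $L$ clusters with probability tending to one, even for a single $t_\nu$ cluster. We determine the smallest additional penalty that restores consistency. The assumptions are verified for a single $t_\nu$ cluster, for tail modifications of it, and, when $\nu$ is large enough, for well separated Gaussian or lighter-tailed $t$ clusters.

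## I. Introduction

Estimating the number of clusters is difficult when the data have heavy tails, because extreme observations can be mistaken for additional groups. Teklehaymanot, Muma and Zoubir [1] addressed this by extending their Bayesian criterion [2] to $t_\nu$ candidate models, and Schroth and Muma [3] extended it to other elliptical models. The work [1] compares three criteria with a common data fidelity term. These are an asymptotic criterion $\mathrm{BIC}_t$, the criterion $\mathrm{BIC}_O$ with Schwarz's penalty, and a finite sample criterion $\mathrm{BIC}_F$, which retains the determinant of each cluster's observed Fisher information. It presents the three penalties as asymptotically identical.

Each criterion approximates the posterior probability of a partition, but [1] evaluates it only at partitions supplied by the expectation maximization (EM) algorithm. It is natural to ask what the criteria themselves prefer. In particular, can the Fisher determinant replace the constraints that are normally needed to keep spurious clusters out?

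Spurious, nearly degenerate clusters have been known since Day [4], and the closest consistency results exclude them by construction. Gallegos and Ritter [5] treat elliptical classification likelihoods under constraints on the scatter matrices. Baudry [6] selects the number of clusters over compact parameter sets. For mixture likelihoods of fixed order, Coretto and Hennig [7] bound eigenvalue ratios, and Chen and Tan [8] add a penalty designed to prevent degeneracy. Concerning tails, Hennig [9] showed that $t$ mixtures can break down under remote outliers. Rajkowski [10] showed that the most probable partition in a Dirichlet process model with fixed covariance can have a diverging number of clusters for exponential data.

We impose no constraint beyond the existence of each cluster's maximum likelihood estimate (MLE). Under conditions on the population optimum, we show that $\mathrm{BIC}_F$ suppresses degenerate clusters of every size, whereas the other two criteria do not. However, $\mathrm{BIC}_F$ rewards very wide clusters, and it is consistent only if the tail index of the data exceeds that of its model by more than $r+r/(r+1)$. We know of no earlier consistency theorem for this criterion, and of no earlier threshold of this kind.

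Section II sets up the problem, and Section III gives a formula for the Fisher penalty. Section IV states the main results, Section V compares the criteria, and Section VI provides examples. Section VII concludes, and the appendices contain all proofs.

**Notation:** $|\cdot|$ is the determinant of a matrix or the modulus of a scalar; $\mathbf I$ is an identity matrix; $\langle x\rangle=(1+\|x\|^2)^{1/2}$; $\log_+=\max(\log,0)$; whp means with probability tending to one as $N\to\infty$; $c$ and $C$ are positive constants that may change between lines and depend on neither $N$ nor the sample.

## II. Problem Formulation

Fix $r\ge1$, $\nu>1$ and $L\ge2$, and put $q=r(r+3)/2$ and $\beta=(\nu+r)/2$. Let $g_\theta$ be the $r$-variate $t_\nu$ density with location and scatter $\theta=(\mu,\Psi)\in\Theta$. The observations $x_1,\dots,x_N$ are iid with density $p$. We assume that

**(A.1)** $p$ is continuous and has tail index $\alpha\in[\nu,\infty]$.

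For finite $\alpha$, this means that $c\le p(x)\langle x\rangle^{\alpha+r}\le C$ for all $x$. For $\alpha=\infty$, it means that the upper bound holds for every finite exponent.

A *cluster* is an index set $S$ of size $k\ge r+1$, and its likelihood is $\mathcal L_S(\theta)=\prod_{n\in S}g_\theta(x_n)$. For smaller sets the likelihood is unbounded. For $\nu>1$, the MLE exists and is unique if every affine subspace of dimension $d<r$ contains less than a fraction $(\nu+d)/(\nu+r)$ of the points [11]. This holds almost surely for all clusters, since $(d+1)/(r+1)<(\nu+d)/(\nu+r)$.

Write $\hat\theta_S=(\hat\mu,\hat\Psi)$ for the MLE and $\hat{\mathcal L}_S$ for the maximum. Let $J_S$ be the negative Hessian of $\log\mathcal L_S$ at $\hat\theta_S$, in the coordinates $(\mu,\operatorname{vech}\Psi)$. Set
$$z_n=\hat\Psi^{-1/2}(x_n-\hat\mu),\qquad w_n=\frac{\nu+r}{\nu+\|z_n\|^2},\qquad G_S=\frac kN\,g_{\hat\theta_S}.$$
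Up to a common constant, the criteria of [1] give a partition $S_1,\dots,S_l$ the score
$$\sum_{m=1}^l\sum_{n\in S_m}\log G_{S_m}(x_n)-\sum_{m=1}^l\eta_\bullet(S_m),\qquad \bullet\in\{t,O,F\}.\tag{1}$$
The first sum is the *data fidelity*, and the penalties are
$$\eta_t(S)=\frac q2\log\max\Big(\sum_{n\in S}w_n^2,\,k\Big),\qquad \eta_O(S)=\frac q2\log N,\qquad \eta_F(S)=\frac12\log|J_S|.$$
Let $B_\bullet(l)$ be the largest score of a partition into $l$ clusters. Let $\hat K_\bullet$ maximize $B_\bullet(l)$ over $1\le l\le L$.

As in [5], [6], the target is defined by the population criterion. A *component* is a function $\tau g_\theta$ with mass $\tau\in[0,1]$. For tuples $\mathbf G=(G_1,\dots,G_L)$ of components with total mass at most one, let
$$\Lambda(\mathbf G)=\int p\log\max_mG_m .$$
The maximum $\Lambda^*$ is attained (Appendix E). Our second theorem assumes that

**(A.2)** every maximizer of $\Lambda$ has exactly $K$ nonzero components, where $K<L$;

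**(A.3)** every maximizer satisfies $\sup_x p(x)/\max_mG_m(x)<\kappa_r:=(1+r/2)^{2/r}$.

Note that $1<\kappa_r<e$.

## III. The Fisher Information Penalty

The finite sample penalty separates into a volume term and a connectivity term.

**Proposition 1.** *For a cluster $S$ of size $k$, give the pair $i,j\in S$ the weight*
$$M_{ij}=\frac{w_iw_j\big[(1+z_i^\top z_j)^2+\nu-1\big]}{k(\nu+r)} .$$
*Then $M$ is doubly stochastic, and*
$$|J_S|=\frac{\nu\,k^{q+1}}{2^r(\nu+r)}\,|\hat\Psi|^{-(r+2)}\sum_{\mathcal T}\prod_{\{i,j\}\in\mathcal T}M_{ij},\tag{2}$$
*where $\mathcal T$ ranges over the spanning trees of the complete graph on $S$.*

The proof is in Appendix A. A related Laplacian structure is known for the Hessian of Barthe's objective in radial isotropic position; see [12].

The volume term in (2) penalizes thin clusters and rewards wide ones. The tree sum can be very small, which gives a cluster a further reward. Lemma 1 in Appendix B shows that this second reward can be absorbed into the first.

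## IV. Selection of the Number of Clusters

Define the critical tail index and the excess exponent by
$$\boxed{\ \alpha^*=\nu+r+\frac r{r+1},\qquad \Delta=(r+1)\Big(\frac{\alpha^*}{\alpha}-1\Big).\ }$$
The first result requires no assumption on the cluster structure of $p$.

**Theorem 1.** *Assume (A.1).*

*(i) Fix $a>0$. Every partition into clusters of size at least $aN$ can be modified, by moving $r+1$ points to a new cluster, so that its score increases by at least $\Delta_\bullet\log N-O_P(1)$, uniformly over such partitions. Here*
$$\Delta_t=r(r+1),\qquad \Delta_O=r(3r+1)/4,\qquad \Delta_F=\Delta\quad(\text{for }\alpha<\infty).$$

*(ii) If $\alpha>\alpha^*$, the size of the smallest cluster in the partition that maximizes $\mathrm{BIC}_F$ tends to infinity in probability.*

**Theorem 2.** *Assume (A.1)–(A.3).*

*(i) Whp, $\hat K_t>K$ and $\hat K_O>K$.*

*(ii) $P(\hat K_F=K)\to1$ if and only if $\alpha>\alpha^*$.*

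*(iii) If $\alpha\le\alpha^*$, then for $K\le l\le L$,*
$$B_F(l)-B_F(K)=(l-K)\,\Delta\log N+O_P(1).\tag{3}$$
*In particular, $\hat K_F=L$ whp if $\alpha<\alpha^*$.*

The exponent $\Delta$ is largest at $\alpha=\nu$, where it equals $r(r+2)/\nu$. This determines the correction that the criterion needs.

**Corollary 1.** *Let $0\le a_N=o(N)$. The maximizer of $B_F(l)-l\,a_N$ equals $K$ whp, for every $p$ satisfying (A.1)–(A.3), if and only if*
$$a_N-\frac{r(r+2)}{\nu}\log N\to\infty .$$

Theorem 1 is proved in Appendix D, and Theorem 2 and Corollary 1 in Appendix E. For $r=2$ and $\nu=3$, as in most experiments of [1], the threshold is $17/3$ and the critical correction is $\frac83\log N$ per cluster.

## V. Comparison of the Criteria

The three penalties agree up to $O(1)$, uniformly over clusters of size at least $aN$ (Lemma 3). In this sense the equivalence stated in [1] is correct. The maximized criteria differ because of small clusters. For $r+1$ points that span a simplex of volume $V$, the quantity $\hat{\mathcal L}_Se^{-\eta_\bullet(S)}$ is proportional to the factor in the following table.

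| Criterion | Factor | Selection whp under (A.1)–(A.3) |
|---|---|---|
| $\mathrm{BIC}_t$ | $V^{-(r+1)}$ | more than $K$ |
| $\mathrm{BIC}_O$ | $V^{-(r+1)}N^{-q/2}$ | more than $K$ |
| $\mathrm{BIC}_F$ | $V$ | $K$ if $\alpha>\alpha^*$, and $L$ if $\alpha<\alpha^*$ |

The asymptotic criteria favor the flattest simplex in the sample. The Fisher determinant reverses the sign of the exponent, so $\mathrm{BIC}_F$ favors large simplices of extreme observations. The main work is to show that no other cluster, of any size or shape, gains more in order than these simplices.

**Remark.** The theorems concern maxima over partitions. A particular EM run may miss the offending clusters, so there is no conflict with the simulations in [1].

## VI. Examples

The following result, proved in Appendix F, supplies densities on both sides of the threshold.

**Proposition 2.** *Assumptions (A.1)–(A.3) hold with $K=1$ in each of these cases:*

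*(a) $p$ is a $t_\nu$ density;*

*(b) $p$ satisfies (A.1) and $p\le(1+\epsilon_0)g_\theta$ for some $\theta$, where $\epsilon_0=\epsilon_0(r,\nu,L)>0$;*

*(c) $\nu\ge\nu_0(r,L)$, and $p$ is Gaussian or a $t_\alpha$ density with $\alpha\ge\nu$.*

*Moreover:*

*(d) Let $p_1,\dots,p_K$, with $K<L$, each satisfy (A.1)–(A.3) with one cluster and tail index $\alpha_i>\nu$. Fix positive weights $\tau_i$ that sum to one. If the shifts $b_i$ are sufficiently far apart, then $\sum_i\tau_ip_i(x-b_i)$ satisfies (A.1)–(A.3) with $K$ clusters and $\alpha=\min_i\alpha_i$.*

By (a), $\mathrm{BIC}_F$ finds $L$ clusters whp in a sample from a single $t_\nu$ distribution, for every $\nu>1$ and every $r$. Case (b) includes $p\propto g_\theta(x)\langle x/R\rangle^{\nu-\alpha}$ for large $R$. Hence both regimes occur for every $\nu>1$, arbitrarily close to the model in total variation. By (c) and (d), if $\nu\ge\nu_0$ and $\alpha>\nu$, well separated $t_\alpha$ clusters are counted consistently exactly when $\alpha>\alpha^*$, and this includes Gaussian clusters.

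**Remark.** The constants $\epsilon_0$ and $\nu_0$ are not explicit, and we do not claim that $\kappa_r$ is optimal. We have not verified (A.2) and (A.3) for Gaussian clusters at $\nu=3$, or for exact $t_\nu$ mixtures with several components. Theorem 1 applies to both.

## VII. Conclusion

The Fisher determinant changes the large sample behavior of Bayesian cluster enumeration. Under (A.1)–(A.3), it gives a consistent criterion without constraints on the scatter matrices, precisely when the tail index exceeds $\nu+r+r/(r+1)$. The $t_\nu$ model itself lies below this threshold. Under the same assumptions, an extra penalty of $c\log N$ per cluster with $c>r(r+2)/\nu$ gives consistency for all tail indices $\alpha\ge\nu$, and no smaller $c$ does.

## Appendix A. Proof of Proposition 1

An affine map $x\mapsto Fx+b$ acts on $(\mu,\operatorname{vech}\Psi)$ with Jacobian $|F|^{r+2}$. We may therefore standardize to $\hat\theta_S=(0,\mathbf I)$ and restore the factor $|\hat\Psi|^{-(r+2)}$ afterwards. The likelihood equations give
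$$\sum w_nz_n=0,\qquad \sum w_nz_nz_n^\top=k\mathbf I,\qquad \sum w_n=k.$$
The last identity, noted in [13], follows by taking the trace of the second. Using these identities, the second derivative of $-\log\mathcal L_S$ in the direction $(u,U)$ is
$$k\Big(\|u\|^2+\tfrac12\operatorname{tr}U^2\Big)-\frac1{4\beta}\sum w_n^2\big(2u^\top z_n+z_n^\top Uz_n\big)^2 .$$
Use the inner product $u^\top u'+\frac12\operatorname{tr}UU'$, whose Gram determinant in our coordinates is $2^{-r}$. The quadratic form is then represented by $kH$, where
$$H=\mathbf I-\frac1{4\beta k}\sum w_n^2\,\psi_n\otimes\psi_n,\qquad \psi_n=(2z_n,\,2z_nz_n^\top).$$
Thus
$$|J_S|=2^{-r}k^q|\hat\Psi|^{-(r+2)}|H|.\tag{4}$$
The inner product of $\psi_i$ and $\psi_j$ is $2[(1+z_i^\top z_j)^2-1]$. Sylvester's determinant identity gives
$$|H|=\Big|\mathbf I-M+\frac{\nu}{2\beta k}ww^\top\Big| .$$
By the likelihood equations, row $i$ of $M$ sums to $w_i(\nu+\|z_i\|^2)/(2\beta)=1$. So $\mathbf I-M$ is a graph Laplacian, and each of its cofactors equals the tree sum, by Kirchhoff's theorem. The rank-one determinant formula and $\sum w_n=k$ show that $|H|$ is $\nu k/(2\beta)$ times the tree sum. This proves (2). ∎

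All $M_{ij}$ are positive and $\hat\theta_S$ is a maximum, so $0\prec H\preceq\mathbf I$. Since $s(2+s)\le(1+s)(\nu+s)$ for $s\ge0$, we also have
$$\operatorname{tr}(\mathbf I-H)\le\frac1k\sum w_n(1+\|z_n\|^2)=r+1.\tag{5}$$

## Appendix B. Bounds for a Single Cluster

We use the lifting of [11], [13]. Index coordinates from $0$ to $r$, and put
$$y=\begin{pmatrix}1\\x\end{pmatrix},\qquad A=\begin{pmatrix}1&\mu^\top\\ \mu&\mu\mu^\top+\nu\Psi\end{pmatrix}.$$
Then, for a constant $c_0$,
$$g_\theta(x)=c_0\,|A|^{-1/2}A_{00}^{-(\nu-1)/2}\,(y^\top A^{-1}y)^{-\beta}.\tag{6}$$
The right side is invariant under rescaling of $A$, so it defines a $t_\nu$ density for every $A\succ0$. Unless stated otherwise, $A_{00}=1$. In that case, write $v=|A|^{1/2}=\nu^{r/2}|\Psi|^{1/2}$ and $Q_n=y_n^\top A^{-1}y_n\ge1$.

For an index set $I$ of size $r+1$, let $V_I$ be the absolute determinant of $(y_n)_{n\in I}$. Let $\bar V_S$ be the geometric mean of $V_I$ over $I\subset S$. Hadamard's inequality gives $V_I\le v\prod_{n\in I}Q_n^{1/2}$, and hence
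$$\bar V_S\le v\prod_{n\in S}Q_n^{(r+1)/(2k)}.\tag{7}$$
All nondegenerate simplices are affinely equivalent, so
$$\hat{\mathcal L}_I=C\,V_I^{-(r+1)},\qquad |J_I|^{-1/2}=C\,V_I^{\,r+2}.\tag{8}$$

The next lemma says that a nearly singular information matrix allows the scatter to be inflated at little cost. Its proof uses convexity along matrix geodesics [14] and a stability property of the second derivative of log-sum-exp functions, as in [12], [15].

**Lemma 1.** *Let $0<\epsilon\le1/4$. For every cluster $S$ there is a parameter $\theta'$ with*
$$\mathcal L_S(\theta')\ge e^{-\epsilon k}\hat{\mathcal L}_S,\qquad |J_S|^{-1/2}\le C_\epsilon k^{-q/2}|\Psi'|^{(r+2)/2},\qquad \operatorname{tr}A'\le C\max_{n\in S}\langle x_n\rangle^2 .$$
*The constants do not depend on $k$.*

*Proof.* The first two claims are affine invariant, so for them we may take $\hat A=\mathbf I$. For symmetric $X$, let $f_X(s)=-k^{-1}\log\mathcal L_S(e^{sX})$. Then $f_X'(0)=0$, and (6) gives
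$$f_X''(0)=\frac{\nu-1}2\operatorname{Var}_{e_0}(X)+\frac\beta k\sum_{n\in S}\operatorname{Var}_{y_n}(X).$$
Here $\operatorname{Var}_u(X)$ is the variance of the spectral measure of $X$ at the unit vector $u/\|u\|$.

Let $\lambda$ be the smallest eigenvalue of $H$. The linear map from $X$ to the tangent vector in $\Theta$ depends only on $r$ and $\nu$. It is onto, and its kernel consists of the multiples of $\mathbf I$. Hence there is an $X$ whose extreme eigenvalues differ by one and for which $f_X''(0)\le C\lambda$.

The spectrum of $X$ has a gap of length at least $1/r$. Let $\Pi$ be the spectral projection onto one side of this gap, with the side chosen so that $\Pi_{00}\le1/2$. Then $\operatorname{Var}_u(\Pi)\le r^2\operatorname{Var}_u(X)$ for all $u$, so $f_\Pi''(0)\le C_1\lambda$. Since $\nu>1$, it follows that $\Pi_{00}\le C\lambda$.

Apart from an affine term, $f_\Pi$ is a positive combination of functions $\log(1-b+be^{\pm s})$ with $b\in[0,1]$. For $s\ge0$, each has second derivative at most $b(1-b)e^s$. Therefore $f_\Pi(s)-f_\Pi(0)\le C_1\lambda e^s$.

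Choose $e^s=\max\{1,\epsilon/(C_1\lambda)\}$, and let $A'$ be $e^{s\Pi}$ divided by its $(0,0)$ entry. The first claim holds. Moreover, $|e^{s\Pi}|\ge e^s$ and $(e^{s\Pi})_{00}=1+(e^s-1)\Pi_{00}\le C$. Thus $|\Psi'|\ge c_\epsilon|\hat\Psi|/\lambda$.

By (5), at most $r+1$ eigenvalues of $H$ lie below $1/(r+2)$. So $|H|\ge c\lambda^{r+1}\ge c\lambda^{r+2}$, and (4) gives the second claim.

For the third, return to the original coordinates and put $R=\max_{n\in S}\langle x_n\rangle$. For $i\ge1$, define $\tilde A^{-1}=A'^{-1}+e_ie_i^\top/A'_{ii}$. Then $|\tilde A|=|A'|/2$ and $\tilde A_{00}\le1$, and each $Q_n$ grows by a factor of at most $1+R^2/A'_{ii}$. By (6), the log-likelihood increases by at least $k(\frac12\log2-\beta R^2/A'_{ii})$. The increase cannot exceed $k/4$, so $A'_{ii}\le11\beta R^2$. ∎

**Lemma 2.** *If $S=\{1,\dots,k\}$, $b>0$ and $0\le s<k-r$, then*
$$\int\bar V_S^{-s}\prod_{n=1}^k\langle x_n\rangle^{-r-b}\,dx_1\cdots dx_k<\infty .$$

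*Proof.* The number $\bar V_S^{k-r}$ is the geometric mean, over all orderings of the points, of $D=\prod_{i=1}^{k-r}V_{\{i,\dots,i+r\}}$. By the arithmetic–geometric mean inequality, it suffices to integrate $D^{-\sigma}$ with $\sigma=s/(k-r)<1$.

Let $h_j(n)$ be the distance from $x_n$ to the affine hull of $x_{n-1},\dots,x_{n-j}$. Then $V_{\{i,\dots,i+r\}}=\prod_{j=1}^rh_j(i+j)$, so each $h_j(n)$ occurs at most once in $D$. For fixed $n$ these hulls are nested. Hence there is an orthonormal basis $(u_j)$, depending only on earlier points, with $h_j(n)\ge|u_j^\top(x_n-x_{n-1})|$.

Now $\langle x\rangle^{-r-b}\le\prod_j\langle u_j^\top x\rangle^{-1-b/r}$, and
$$\sup_{t_0}\int\langle t\rangle^{-1-b/r}\max(1,|t-t_0|^{-\sigma})\,dt<\infty .$$
Integrating $x_k,x_{k-1},\dots,x_1$ in turn proves the lemma. ∎

**Lemma 3.** *Assume (A.1) and fix $a>0$. Whp the following hold for all three penalties.*

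*(a) Every cluster satisfies $\sup G_S\le N^C$ and $|\eta_\bullet(S)|\le C\log N$.*

*(b) Every cluster of size at least $aN$ satisfies $|\eta_\bullet(S)-\frac q2\log N|\le C$ and $c\le G_S(x)\langle x\rangle^{\nu+r}\le C$ for all $x$.*

*Proof.* Put
$$\chi=1+\frac1k\sum_{n\in S}\log\langle x_n\rangle+\binom k{r+1}^{-1}\sum_{I\subset S}\log_+(1/V_I).$$
Consider any $A$ with $\mathcal L_S(A)\ge e^{-k}\hat{\mathcal L}_S$, and set $\omega=k^{-1}\sum_S\log Q_n\ge0$. Comparison with $A=\mathbf I$, and (7), give respectively
$$\log v+\beta\omega\le C\chi,\qquad \log v+\tfrac{r+1}2\omega\ge-\chi .$$
Since $\beta>(r+1)/2$, both $\omega$ and $|\log v|$ are at most $C\chi$.

Let $Y$ have columns $y_n$, $n\in I$. By Cramer's rule,
$$\|A^{-1/2}\|\le\|A^{-1/2}Y\|\,\|Y^{-1}\|\le CV_I^{-1}\prod_{n\in I}Q_n^{1/2}\langle x_n\rangle .$$
Averaging logarithms over $I$ gives $\log\|A^{-1}\|\le C\chi$. Together with the bound on $v$, this places all eigenvalues of $A$ in $[e^{-C\chi},e^{C\chi}]$.

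This applies to $\hat\theta_S$ and to the parameter of Lemma 1. With (4) and $H\preceq\mathbf I$, we obtain $|\eta_F(S)-\frac q2\log k|\le C\chi$. Also $\eta_t(S)=\frac q2\log k+O(1)$, because the weights are bounded.

Lemma 2 gives $\mathbb EV_I^{-1/2}<\infty$. By union bounds, whp all $\langle x_n\rangle$ and $1/V_I$ are at most $N^C$, so $\chi\le C\log N$ for every cluster. If $k\ge aN$, then $\chi$ is at most a constant multiple of its value for the full sample. That value converges by the law of large numbers for U-statistics. ∎

## Appendix C. The Gain from a Superfluous Cluster

For a positive function $f$, define
$$W_k(f)=\max_{\#S=k}\ \hat{\mathcal L}_S\,|J_S|^{-1/2}\prod_{n\in S}\frac{k}{eNf(x_n)} .$$

**Lemma 4.** *Assume (A.1), and let $f\ge c\langle x\rangle^{-\nu-r}$.*

*(a) For each fixed $k\ge r+1$, $W_k(f)$ is $O_P(N^\Delta)$ if $\alpha\le\alpha^*$, and $o_P(1)$ if $\alpha>\alpha^*$.*

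*(b) If also $\sup p/f<\kappa_r$, the same holds for $\max_{r+1\le k\le N}W_k(f)$.*

*Proof.* Only the upper bound in (A.1) is used, so we may assume $\alpha<\infty$. Then $R_N=\max_n\langle x_n\rangle=O_P(N^{1/\alpha})$.

*Step 1: a fractional moment bound.* In this step $f$ is any positive function with $p/f$ bounded. Fix $\gamma\in(r/(r+2),1)$ and put $\phi=(1-\gamma)^{1/\gamma-1}$. Maximizing $(u^\gamma-1)/u$ shows that
$$\max(1,u)^\gamma\le1+\gamma\phi u\qquad(u\ge0).$$
For fixed $\theta$, define
$$m(\theta)=\int g_\theta\,\frac pf,\qquad Z(\theta)=\max_{\#S=k}\prod_{n\in S}\frac{k\,g_\theta(x_n)}{eNf(x_n)},\qquad u_n=\frac{k\,g_\theta(x_n)}{\phi\,m(\theta)Nf(x_n)} .$$
Then $Z(\theta)\le(\phi m(\theta)/e)^k\prod_{n=1}^N\max(1,u_n)$. The $u_n$ are independent with mean $k/(\phi N)$, so
$$\mathbb EZ(\theta)^\gamma\le(\phi m(\theta)/e)^{\gamma k}(1+\gamma k/N)^N\le(\phi m(\theta))^{\gamma k}.$$

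Apply Lemma 1 to the maximizing cluster. Consider the set of $\theta$ with $\sup_x|\log(g_\theta/g_{\theta'})|\le\epsilon$ and $A'/2\preceq A\preceq2A'$. Its measure under the affine invariant measure $|\Psi|^{-(r+2)/2}d\mu\,d\Psi$ is positive and independent of $\theta'$. On this set,
$$W_k(f)\le Ce^{2\epsilon k}Z(\theta)|\Psi|^{(r+2)/2}.$$
Raise this to the power $\gamma$, integrate over the set, and take expectations. For $1\le R\le\infty$ we obtain
$$\mathbb E\big[W_k(f)^\gamma;\,R_N\le R\big]\le C\int_{\operatorname{tr}A\le CR^2}\big(e^{2\epsilon}\phi\,m(\theta)\big)^{\gamma k}\,|\Psi|^{-(1-\gamma)(r+2)/2}\,d\mu\,d\Psi,\tag{9}$$
with $C$ independent of $k$, $N$ and $R$.

Our choice of $\gamma$ makes the exponent of $|\Psi|$ greater than $-1$. Such powers are integrable over bounded sets of positive definite matrices, as in the Wishart integral. By scaling,
$$\int_{\operatorname{tr}A\le R^2}|\Psi|^{-(1-\gamma)(r+2)/2}\,d\mu\,d\Psi\le CR^{\gamma r(r+2)}.\tag{10}$$

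*Step 2: fixed $k$.* Let $f_d=\langle x\rangle^{d-\alpha-r}$ and $d^*=\alpha^*-\nu=r(r+2)/(r+1)$. Since $f\ge cf_{\alpha-\nu}$, it suffices to bound $W_k(f_{\alpha-\nu})$. The ratio $p/f_0$ is bounded, so (9) and (10) give
$$W_k(f_0)=O_P\big(N^{r(r+2)/\alpha}\big).\tag{11}$$

Let $k=r+1$ and $d\le\alpha+r$. Then (8) and $V_I\le CR_N^r$ give
$$W_{r+1}(f_d)\le CN^{-(r+1)}R_N^{\,r+(r+1)(\alpha+r-d)}=O_P\big(N^{(r+1)(d^*-d)/\alpha}\big).\tag{12}$$

Now let $k\ge r+2$ and $d>r$. Lemma 1 and (7) yield
$$\hat{\mathcal L}_S|J_S|^{-1/2}\le C_k\,v^{r+2-k}\prod_{n\in S}Q_n^{-\beta}\le C_k\bar V_S^{-(k-r-2)},$$
with $v$ and $Q_n$ evaluated at $\theta'$. Choose $s>1$ so close to one that $s(k-r-2)<k-r$ and $pf_d^{-s}\le C\langle x\rangle^{-r-b}$ for some $b>0$. Bounding the maximum over $S$ by a sum and applying Lemma 2 gives
$$\mathbb EW_k(f_d)^s\le C_kN^{k(1-s)}\to0.\tag{13}$$

If $\alpha>\alpha^*$, apply (12) and (13) with $d=\alpha-\nu>d^*>r$.

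If $\alpha\le\alpha^*$, apply them with $d=d^*$ to obtain $W_k(f_{d^*})=O_P(1)$. The function $d\mapsto\log W_k(f_d)$ is a maximum of affine functions, hence convex. Interpolation with (11) bounds $W_k(f_{\alpha-\nu})$ in probability by $N$ to the power
$$\frac{r(r+2)}\alpha\Big(1-\frac{\alpha-\nu}{d^*}\Big)=\Delta .$$
This proves (a).

*Step 3: all $k$.* As $\gamma\downarrow r/(r+2)$, we have $\phi\to1/\kappa_r$. Choose $\gamma$ and $\epsilon$ so that $\varrho=e^{2\epsilon}\phi\sup(p/f)<1$. If $\alpha=\nu$, summing (9) over $k$ and using (10) gives $\max_kW_k(f)=O_P(N^{r(r+2)/\nu})$, as required.

If $\alpha>\nu$, put $b=\frac12\min(\alpha-\nu,\frac12)$. Then $p/f\le C|e_i^\top x|^{-2b}$ for every $i$. For a standard univariate $t_\nu$ variable $\xi$,
$$\mathbb E|t+\sigma\xi|^{-2b}\le C(t^2+\sigma^2)^{-b}.$$
Indeed, when $t^2+\sigma^2=1$, the density of $t+\sigma\xi$ is uniformly bounded on $[-\frac12,\frac12]$, and the general case follows by scaling. Together with the boundedness of $m$, this gives $m(\theta)\le C(\operatorname{tr}A)^{-b}$.

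Choose $k_0$ with $2bk_0>r(r+2)$. For $k\ge k_0$,
$$(e^{2\epsilon}\phi m(\theta))^{\gamma k}\le C\varrho^{\gamma k}(\operatorname{tr}A)^{-b\gamma k_0}.$$
Apply (9) with $R=\infty$, and use (10) on dyadic shells. This gives $\mathbb EW_k(f)^\gamma\le C\varrho^{\gamma k}$, uniformly in $N$. Hence $\mathbb E\max_{k\ge k_1}W_k(f)^\gamma\le C\varrho^{\gamma k_1}$ for every $k_1\ge k_0$. Combining this with (a) proves (b). ∎

## Appendix D. Proof of Theorem 1

We work on the event of Lemma 3, with $a/2$ in place of $a$, and consider two operations on partitions.

*Splitting.* Take a partition whose clusters have size at least $aN$. Move a fixed number of disjoint $(r+1)$-sets $I$ into new clusters. Each moved point previously contributed at most $C-(\nu+r)\log\langle x_n\rangle$ to the data fidelity. On the remaining points, changing the masses costs $O(1)$, and refitting the parameters cannot lower the fidelity. The penalties of the old clusters change by $O(1)$. By (8), the score increases by at least
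$$\sum_I\Big[-(r+1)\log(NV_I)-\eta_\bullet(I)+(\nu+r)\sum_{n\in I}\log\langle x_n\rangle\Big]-C.\tag{14}$$

For $\mathrm{BIC}_t$ and $\mathrm{BIC}_O$ we need one flat simplex. We include a short second moment argument; finer results for triangles are in [16]. Fix a ball on which $p\ge c$ and a small constant $c'>0$. Call $I$ *flat* if its points lie in the ball, each $r$ of them span an $(r-1)$-volume of at least $c'$, and $V_I\le\epsilon$. The volume condition on $r$ points is void for $r=1$.

For small $\epsilon$, a given $I$ is flat with probability at least $c\epsilon$. Conditionally on any $r$ of its points, the probability is at most $C\epsilon$. The number $Z$ of flat sets therefore satisfies
$$\mathbb EZ\ge cN^{r+1}\epsilon,\qquad \operatorname{Var}Z\le(1+CN^r\epsilon)\,\mathbb EZ.$$
Chebyshev's inequality gives $\min_IV_I=O_P(N^{-(r+1)})$. Since $\eta_t(I)=O(1)$, (14) yields $\Delta_t=r(r+1)$ and $\Delta_O=\Delta_t-q/2$.

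For $\mathrm{BIC}_F$, choose $r+1$ small disjoint balls around affinely independent unit vectors. Dilate them by $\rho=tN^{1/\alpha}$. By (A.1), each dilated ball has probability at least $ct^{-\alpha}/N$ for large $N$. For fixed $j$, let $E_t$ be the event that each contains at least $j$ observations. The Poisson limit shows that $\liminf_NP(E_t)$ is positive for every $t>0$ and tends to one as $t\to0$.

On $E_t$ there are $j$ disjoint sets $I$ with $V_I\ge c\rho^r$ and $\langle x_n\rangle\ge c\rho$ for $n\in I$. We have $r+(r+1)(\nu+r)=(r+1)\alpha^*$. So by (8) and (14), the score increases by at least
$$j\big[\Delta\log N+(r+1)\alpha^*\log t\big]-C,\tag{15}$$
where $C$ does not depend on $t$. This proves (i).

*Merging.* Suppose that a partition into at most $L$ clusters contains clusters $S_m$ of size at least $aN$ with $\max_mG_{S_m}\ge f$. Let $T_i$ be some of its other clusters. Let $n_1$ and $n_0$ be the total sizes of the $S_m$ and of the $T_i$, respectively.

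Move each point of the $T_i$ to the $S_m$ whose component is largest at that point. Multiply the components $G_{S_m}$ by $1+n_0/n_1$, which preserves the total mass. This multiplication adds
$$(n_0+n_1)\log(1+n_0/n_1)\ge n_0$$
to the fidelity. Refitting masses and parameters cannot lower it, and the penalties of the $S_m$ change by $O(1)$. For $\mathrm{BIC}_F$, therefore,
$$\text{old score}\le\text{new score}+C+\sum_i\log W_{\#T_i}(f).\tag{16}$$

To prove (ii), fix $k_0$. Merge any cluster of size at most $k_0$ into the largest cluster, which has at least $N/L$ points. Lemma 3 permits $f=c\langle x\rangle^{-\nu-r}$. By (16) and Lemma 4(a), whp every such merger strictly increases the score. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

*Compactness.* Identify the set of components with the one-point compactification of $(0,1]\times\Theta$, the added point being the zero function. By (6), convergence to a nonzero component implies that the ratio to the limit tends to one uniformly in $x$.

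Convergence to the added point implies convergence to zero almost everywhere along a subsequence, even if $\nu\ge1$ varies along the sequence. To see this, bound $\tau g_\theta$ by a constant times the Cauchy component with the same parameters. Write the latter as $(y^\top Ey)^{-(r+1)/2}$, where $E\succ0$ and $|E|^{-1/2}=C\tau$. Since $|E|$ is bounded below, leaving every compact set forces $\|E\|\to\infty$. Along a subsequence, $E/\|E\|$ has a nonzero positive semidefinite limit. Then $y^\top Ey\to\infty$ for almost every $x$.

Next, suppose that $p_j\to p$ and $G^j\to G$ almost everywhere, that $\int G^j\le1$, and that the $p_j$ have a common bounded integrable majorant. Then, for $0\le\zeta\le1$,
$$\limsup_j\int p_j\log\max(G^j,\zeta)\le\int p\log\max(G,\zeta).\tag{17}$$
This follows from $\log u\le\log\min(u,T)+u/T$ and Fatou's lemma, on letting $T\to\infty$.

Consequently $\Lambda$ is upper semicontinuous, and its maximizers form a nonempty compact set. A maximizer has total mass one. Each of its nonzero components is strictly the largest on a set of positive probability, since otherwise deleting it and rescaling would increase $\Lambda$.

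**Lemma 5.** *Assume (A.1)–(A.3). There are $a,\zeta>0$ and a finite family $\mathcal F$ of functions satisfying the hypotheses of Lemma 4(b), such that whp the following holds for each criterion. Every partition into at most $L$ clusters with score at least $B_\bullet(K)-\zeta N$ has $K$ clusters of size at least $aN$ whose components satisfy $\max_mG_{S_m}\ge f$ for some $f\in\mathcal F$.*

*Proof.* For each maximizer $\mathbf G^*$, choose $\epsilon>0$ so that $f=e^{-\epsilon}\max_mG_m^*$ still satisfies $\sup p/f<\kappa_r$. The tuples with $G_m\ge e^{-\epsilon}G_m^*$ for all $m$ form a neighborhood of $\mathbf G^*$. The interiors of finitely many such neighborhoods cover all maximizers. Let $\mathcal U$ be the union of these interiors. This choice determines $\mathcal F$ and $a$.

The functionals $\Lambda_\zeta(\mathbf G)=\int p\log\max(G_1,\dots,G_L,\zeta)$ are upper semicontinuous, and they decrease to $\Lambda$ as $\zeta\downarrow0$. By compactness, for some $\zeta>0$ we have $\Lambda_\zeta<\Lambda^*-3\zeta$ outside $\mathcal U$.

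The superlevel sets of $\max_mG_m$ are unions of at most $L$ ellipsoids. These form a Vapnik–Chervonenkis class, so their empirical probabilities converge uniformly at rate $N^{-1/2}$ [17]. We integrate over the logarithm of the level, from $\zeta$ to the bound $N^C$ of Lemma 3(a). This shows that every partition, with its tuple $\mathbf G$ of components, has score at most
$$N\Lambda_\zeta(\mathbf G)+O_P(\sqrt N\log N).$$

On the other hand, assign each observation to the largest component of a fixed maximizer. Whp this gives $K$ clusters, and $B_\bullet(K)\ge N(\Lambda^*-\zeta)$ by the law of large numbers and Lemma 3(a). Hence whp every partition in the statement has $\mathbf G\in\mathcal U$. ∎

*Proof of Theorem 2.* By Lemma 5, whp $B_\bullet(l)<B_\bullet(K)-\zeta N$ for $l<K$, and the best $K$-partition has only clusters of size at least $aN$. Theorem 1(i) then proves (i).

For $l>K$, apply Lemma 5 to the best $l$-partition and merge its $l-K$ other clusters. By (16), whp either $B_F(l)<B_F(K)-\zeta N$ or
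$$B_F(l)-B_F(K)\le C+(l-K)\log\max_{f\in\mathcal F}\max_kW_k(f).\tag{18}$$
If $\alpha>\alpha^*$, the right side tends to $-\infty$ in probability by Lemma 4(b). Thus $\hat K_F=K$ whp.

If $\alpha\le\alpha^*$, the same lemma gives the upper bound in (3). The lower bound is (15) with $j=l-K$. This proves (iii) and the inconsistency for $\alpha<\alpha^*$.

Finally, let $\alpha=\alpha^*$, so that $\Delta=0$. Choose $t$ so large that (15) is positive for $j=1$. Then $B_F(K+1)>B_F(K)$ with probability bounded away from zero, which completes (ii). ∎

*Proof of Corollary 1.* Since $a_N=o(N)$, Lemma 5 still excludes $l<K$. Sufficiency then follows from (18), Lemma 4(b) and $\Delta\le r(r+2)/\nu$.

For necessity, take $p=g_\theta$, which is admissible by Proposition 2(a). Suppose that $a_N-r(r+2)\nu^{-1}\log N$ is bounded above along a subsequence. Then (15), with $t$ large, shows that two clusters beat one with probability bounded away from zero along that subsequence. ∎

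## Appendix F. Proof of Proposition 2

We first record an exclusion rule. *If some components of a maximizer have pointwise maximum $G'$ with $\sup p/G'<e$, then all its other components vanish.* Indeed, suppose that the others have sum $\tilde G$ and total mass $\tau>0$. Deleting them loses at most
$$\int p\log_+(\tilde G/G')\le\int\frac{p\,\tilde G}{eG'}<\tau,$$
whereas rescaling the remaining components gains $-\log(1-\tau)\ge\tau$.

*(a)* Gibbs' inequality gives $\Lambda(\mathbf G)\le\int p\log p$, with equality only if $\max_mG_m=p$. Equality forces $\int\max_mG_m=\sum_m\int G_m$. Since nonzero components are positive everywhere, there is exactly one, and it equals $p$.

*(b)* By affine equivariance, fix $\theta$. Consider densities $p_j\le(1+o(1))g_\theta$ and corresponding maximizers $\mathbf G^j$. Then $p_j\to g_\theta$ in $L^1$, and the maximal values are at least $\int p_j\log g_\theta\to\int g_\theta\log g_\theta$. By (17) and (a), along a subsequence one component $G^j_1$ converges to $g_\theta$. Hence $\limsup_j\sup_xp_j/G_1^j\le1$. The exclusion rule gives (A.2) and (A.3) for large $j$, so there is no sequence of counterexamples.

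*(c)* Suppose that there are counterexamples with $\nu\to\infty$ and $\alpha\in[\nu,\infty]$. We omit the sequence index and take $p$ to have location zero and scatter $\mathbf I$. Then $p$ converges to the standard Gaussian density, and eventually $p\le C\langle x\rangle^{-r-8}$.

Subsequential limits of components are zero or multiples of Gaussian densities. By (17) and the argument in (a), along a subsequence a maximizer has a component $G_1=(1-\tau)g_\theta$ with $\tau\to0$ and $\theta\to(0,\mathbf I)$.

By dominated convergence, $\ell(\theta)=\int p\log g_\theta$ converges in $C^2$, near $(0,\mathbf I)$, to its Gaussian counterpart. In a fixed neighborhood it therefore has a unique maximizer $\theta^*\to(0,\mathbf I)$, and
$$\ell(\theta)\le\ell(\theta^*)-c\,d^2,\qquad d=\|\theta-\theta^*\|.$$
Orthogonal invariance gives $\theta^*=(0,\sigma^2\mathbf I)$.

We claim that $\sup p/g_{\theta^*}\to1$. This is immediate if $\alpha=\nu$. Otherwise, write $s=\|x\|^2$ and $h(s)=\log(p/g_{\theta^*})$. For some $s_0$,
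$$h'(s)=\frac{(1-\nu/\alpha)(s_0-s)}{2(\nu\sigma^2+s)(1+s/\alpha)} .$$
Stationarity in $\sigma$ gives $\mathbb E_p[s\,\partial_s\log g_{\theta^*}]=-r/2$. Integration by parts gives the same value with $p$ in place of $g_{\theta^*}$. Thus $\mathbb E_p[s\,h'(s)]=0$. The denominator of $h'$ is increasing, so Chebyshev's association inequality yields $0<s_0\le\mathbb E_ps^2/\mathbb E_ps\le C$. The ratio $p/g_{\theta^*}$ therefore attains its maximum in a fixed ball, on which it tends uniformly to one. This proves the claim.

Let $\tilde G$ be the sum of the other components, which has mass $\tau$. Since $|\log(g_\theta/g_{\theta^*})|\le Cd\langle x\rangle^2$, eventually
$$\log_+\frac p{2G_1}\le\max\big(Cd\langle x\rangle^2-\tfrac12,\,0\big)\le Cd^3\langle x\rangle^6 .$$
Also $p\log_+(2\tilde G/p)\le2\tilde G/e$. Consequently,
$$\Lambda(\mathbf G)\le\log(1-\tau)+\ell(\theta)+\int p\log_+\frac{\tilde G}{G_1}\le\ell(\theta^*)-\Big(1-\frac2e\Big)\tau-c\,d^2+Cd^3 .$$
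Optimality forces $\tau=d=0$ eventually. The claim then gives (A.3), which is a contradiction.

*(d)* Assumption (A.1) is immediate. Consider a sequence of shifts whose mutual distances tend to infinity, with maximizers $\mathbf G^j$. Pass to a subsequence along which every translated component $G^j_m(\cdot+b_i)$ converges. For each $m$, the limit is nonzero for at most one $i$. Let $c_i$ be the total mass of the limits at site $i$, so that $\sum_ic_i\le1$.

Let $\Lambda_i^*$ be the optimal value for $p_i$. By (17), the limit superior of the maximal values is at most
$$\sum_i\tau_i(\log c_i+\Lambda_i^*)\le\sum_i\tau_i(\log\tau_i+\Lambda_i^*).$$
Placing an optimal density for $p_i$, with mass $\tau_i$, at each site attains at least the right side. So equality holds throughout. Each site therefore has exactly one nonzero limit, of the form $\tau_ig_i$ with $g_i$ optimal for $p_i$.

Let $G'$ be the maximum of the corresponding $K$ components of $\mathbf G^j$. Uniformly in $x$,
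$$\frac{p(x)}{G'(x)}\le(1+o(1))\sum_i\frac{p_i}{g_i}(x-b_i).$$
Each ratio $p_i/g_i$ has supremum below $\kappa_r$, and it vanishes at infinity because $\alpha_i>\nu$. Hence $\sup p/G'<\kappa_r$ eventually. The exclusion rule now gives (A.2) and (A.3). ∎

## References

[1] F. K. Teklehaymanot, M. Muma, and A. M. Zoubir, "Robust Bayesian cluster enumeration based on the $t$ distribution," arXiv:1811.12337, 2018.

[2] F. K. Teklehaymanot, M. Muma, and A. M. Zoubir, "Bayesian cluster enumeration criterion for unsupervised learning," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[3] C. A. Schroth and M. Muma, "Robust M-estimation based Bayesian cluster enumeration for real elliptically symmetric distributions," arXiv:2005.01404, 2020.

[4] N. E. Day, "Estimating the components of a mixture of normal distributions," *Biometrika*, vol. 56, 1969.

[5] M. T. Gallegos and G. Ritter, "Strong consistency of $k$-parameters clustering," *J. Multivariate Anal.*, vol. 117, 2013.

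[6] J.-P. Baudry, "Estimation and model selection for model-based clustering with the conditional classification likelihood," *Electron. J. Stat.*, vol. 9, 2015.

[7] P. Coretto and C. Hennig, "Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes," *J. Multivariate Anal.*, vol. 209, 2025.

[8] J. Chen and X. Tan, "Inference for multivariate normal mixtures," *J. Multivariate Anal.*, vol. 100, 2009.

[9] C. Hennig, "Breakdown points for maximum likelihood estimators of location-scale mixtures," *Ann. Statist.*, vol. 32, 2004.

[10] Ł. Rajkowski, "Analysis of the maximal posterior partition in the Dirichlet process Gaussian mixture model," arXiv:1606.03275.

[11] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *Ann. Statist.*, vol. 19, 1991.

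[12] A. Jambulapati, J. Li, and K. Tian, "Radial isotropic position via an implicit Newton's method," arXiv:2504.05687, 2025.

[13] J. T. Kent, D. E. Tyler, and Y. Vardi, "A curious likelihood identity for the multivariate $t$-distribution," *Comm. Statist. Simulation Comput.*, vol. 23, 1994.

[14] C. Auderset, C. Mazza, and E. A. Ruh, "Angular Gaussian and Cauchy estimation," *J. Multivariate Anal.*, vol. 93, 2005.

[15] F. Bach, "Self-concordant analysis for logistic regression," *Electron. J. Stat.*, vol. 4, 2010.

[16] G. Grimmett and S. Janson, "On smallest triangles," *Random Structures Algorithms*, vol. 23, 2003.

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
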